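# A short proof of the Gaussian approximation for distributed convoluted rank regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Guo and Yang obtained asymptotic representations and Gaussian approximations for two distributed debiased estimators in high-dimensional convoluted rank regression. Their argument depends on the single-machine theory of the estimator and on a central limit theorem for high-dimensional U-statistics. We give a short proof that needs neither. Given the errors, the rank score is exactly a sum of independent vectors, and its covariance is random only through one scalar. One pass of Lindeberg's replacement argument then yields the Gaussian approximation. The only results we quote are textbook moment inequalities. The remainder rates are unchanged, and one growth condition is weakened.

**Keywords:** Convoluted rank regression, debiased estimator, distributed data, Lindeberg's method

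**Mathematics Subject Classification (2020):** 62J05, 60F05

## 1 Introduction

Rank regression requires no moments of the noise and loses little efficiency when the noise is normal. Its loss, however, is a sum over pairs of observations. Inference for it is therefore usually developed through U-statistics, whose high-dimensional theory is demanding.

Wang et al. (2020) studied penalized rank regression. Zhou et al. (2024) smoothed the loss by convolution, which gives convoluted rank regression (CRR). Cai et al. (2025) debiased the CRR estimator in the manner of Zhang and Zhang (2014) and van de Geer et al. (2014), and obtained simultaneous confidence intervals. For distributed data, Zhang, Zhu and Yang (2026) and Li et al. (2026) considered sparse estimation, and Lv (2026) considered inference in fixed dimension.

High-dimensional distributed inference was developed by Zhang, Guo and Yang, cited below as ZGY. Their main result is a Gaussian approximation for the maximal error of an averaging debiased estimator (ADE), with a companion result for a one-step debiased estimator (ODE). Theirs is the only proof we know. It invokes Lemmas 3, 4, 5 and 7 and the proof of Theorem 2.2 of Cai et al. (2025). It then stacks the machines into one U-statistic and applies Corollary 2.2 of Chen (2018). That corollary rests on the Hoeffding decomposition, a maximal inequality for degenerate U-statistics, and the high-dimensional central limit theory of Chernozhukov et al. (2017a).

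We prove the theorems of ZGY without these results. There are three simplifications.

- Firstly, we condition on the errors. The score becomes a weighted sum of independent covariates, so there is no projection and no degenerate remainder.
- Secondly, one Hessian bound, valid at every parameter value, serves both estimators. An exact first-order identity replaces the second-order Taylor expansions.
- Thirdly, we prove the Gaussian approximation directly, by replacing each summand once. The anti-concentration bound follows from the fundamental theorem of calculus.

The individual devices are known, and our contribution is to show that they suffice. The rewriting of the score is the smoothed form of the classical Wilcoxon score identity (Jaeckel, 1972), which Wang et al. (2020) used for tuning. The inverse Hessian bound condenses an argument of Cai et al. (2011). The smooth maximum and the stability of its weights come from Chatterjee (2005) and Chernozhukov et al. (2013); see Sun (2019) and Deng and Zhang (2020) for their use with Lindeberg's method. Our density bound adapts the argument of Nazarov (2003), presented in Chernozhukov et al. (2017b). A related proof by integration by parts appears in the preprint arXiv:2612.24214.

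Sections 2 and 3 state the results for the ADE and the ODE, and Section 4 concludes. The Supplementary Material contains the complete proofs, followed by remarks on the hypotheses.

**Notations:** For a matrix $A$, $\|A\|_{\max}$ is the largest absolute entry and $\|A\|_\infty$ is the largest $\ell_1$ norm of a row. For a random variable $\xi$, put $\|\xi\|_{L^m}=(\mathbb E|\xi|^m)^{1/m}$ and $\|\xi\|_{\psi_2}=\inf\{t>0:\mathbb E e^{\xi^2/t^2}\le2\}$. For a random vector, $\|X\|_{\psi_2}=\sup_{\|u\|_2=1}\|u^\top X\|_{\psi_2}$. Limits are taken as $n\to\infty$, and $p\ge2$, $s\ge1$, $M\ge1$ may depend on $n$. The kernel, the bandwidth and the error law are fixed. The letter $C$ denotes constants depending only on these and on the constants in the assumptions.

## 2 Theory for the averaging debiased estimator

Each of $M$ machines holds $n$ observations from the model
$$Y_i^{(k)}=X_i^{(k)\top}\beta^*+\epsilon_i^{(k)},\qquad 1\le i\le n,\quad 1\le k\le M.$$
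The $N=nM$ pairs $(X_i^{(k)},\epsilon_i^{(k)})$ are independent copies of $(X,\epsilon)$. The vector $X\in\mathbb R^p$ is centered, has covariance $\Sigma$, and is independent of $\epsilon$. The parameter $\beta^*$ has $s$ nonzero entries.

For a kernel $K$ and a bandwidth $h$, let $K_h(t)=K(t/h)/h$, $L_h(u)=\int|u-t|K_h(t)\,dt$ and $\psi=L_h'$. On machine $k$, write
$$D_{ij}=X_i^{(k)}-X_j^{(k)},\qquad r_{ij}(\beta)=Y_i^{(k)}-Y_j^{(k)}-D_{ij}^\top\beta,$$
and let $\mathbb U_k$ denote the average over the $n(n-1)$ pairs $i\ne j$. The local loss $\mathbb U_k[L_h(r_{ij}(\beta))]$ has negative gradient and Hessian
$$S_k(\beta)=\mathbb U_k[\psi(r_{ij}(\beta))D_{ij}],\qquad H_k(\beta)=\mathbb U_k[\psi'(r_{ij}(\beta))D_{ij}D_{ij}^\top].$$
With $\epsilon'$ an independent copy of $\epsilon$, put
$$\kappa=\mathbb E\psi'(\epsilon-\epsilon'),\qquad J=\mathbb EH_k(\beta^*)=2\kappa\Sigma,\qquad \Omega=J^{-1}.$$

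Let $\widehat\beta_k$ be the penalized CRR estimator on machine $k$. Only its rate of convergence will matter. For $\gamma_n\asymp s\log^2(p)/\sqrt n$, let $\widehat W_k$ solve
$$\min_W\|W\|_\infty\quad\text{subject to}\quad\|WH_k(\widehat\beta_k)-I\|_{\max}\le\gamma_n.\tag{2.1}$$
As in Cai et al. (2011), the program is solved one row at a time, so each row has the least $\ell_1$ norm that its constraint allows. The ADE of ZGY is
$$\widetilde\beta_{\rm ade}=\frac1M\sum_{k=1}^M\{\widehat\beta_k+\widehat W_kS_k(\widehat\beta_k)\}.$$

We use the following parts of Assumptions (A1)–(A4) of ZGY.

- (A1) $\max_k\|\widehat\beta_k-\beta^*\|_1=O_p(s\sqrt{\log p/n})$. The kernel is a bounded, Lipschitz, symmetric probability density with $\int|t|K(t)\,dt<\infty$.
- (A2) $\|X\|_{\psi_2}\le M_0$, and the eigenvalues of $\Sigma$ lie in a fixed interval $[c_\Sigma,C_\Sigma]\subset(0,\infty)$.
- (A3) The inverse $\Omega=(\omega_{jl})$ exists, and $\max_j\sum_l|\omega_{jl}|^q\le C_\omega$ for a fixed $q\in(0,1)$.
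- (A4) The error has a continuous density.

**Remark 1.** We have made explicit three conventions on which the proof in ZGY also relies. The bound in (A1) is uniform in $k$, since that proof adds the bounds over machines. The order of $\gamma_n$ is exact, as in Assumption (B1) of Cai et al. (2025). Ties in (2.1) are resolved row by row, which gives the estimator defined in equation (3) of Cai et al. (2025). Section B.1 shows that ties cannot be resolved arbitrarily.

With $a=(5-4q)/(2-2q)$, define the leading term and the remainder rate by
$$T_n=\frac{\sqrt N}{M}\sum_{k=1}^M\Omega S_k(\beta^*),\qquad \rho_n=M^{1/2}\Big[\frac{s\log^a p}{\sqrt n}\Big]^{1-q}+\frac{M^{1/2}s^2\log^{5/2}p}{\sqrt n}.$$
We begin with the asymptotic representation.

**Theorem 2.1.** *Assume (A1)–(A3) and $\log M=O(\log(pn))$. Then the ADE exists with probability tending to one, and*
$$\|\sqrt N(\widetilde\beta_{\rm ade}-\beta^*)-T_n\|_\infty=O_p(\rho_n).$$

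ZGY list no condition on $M$ at this point, but without one the ADE need not exist (Section B.2). Our condition holds whenever $\rho_n$ is bounded, because then $M=O(n)$. In particular, it places no restriction on the main theorem, which comes next.

Put $\mu(x)=\mathbb E\psi(x-\epsilon)$ and $v=\|\mu(\epsilon)\|_{L^2}$. Let $Z_n$ be a centered Gaussian vector with covariance
$$\Sigma_z=\frac{v^2}{\kappa^2}\Sigma^{-1}=\frac{\mathbb E[\mathbb E^2(L_h'(\epsilon-\epsilon')\mid\epsilon)]}{[\mathbb EL_h''(\epsilon-\epsilon')]^2}\,\Sigma^{-1}.$$

**Theorem 2.2.** *Assume (A1)–(A4). With $b=(3-2q)/(1-q)$, suppose that*
$$\log^7p=o(N),\qquad M^{1/2}\Big[\frac{s\log^bp}{\sqrt n}\Big]^{1-q}+\frac{M^{1/2}s^2\log^3p}{\sqrt n}=o(1).\tag{2.2}$$
*Then*
$$\sup_{t\in\mathbb R}\big|\mathbb P(\sqrt N\|\widetilde\beta_{\rm ade}-\beta^*\|_\infty\le t)-\mathbb P(\|Z_n\|_\infty\le t)\big|=o(1).$$

The second condition in (2.2) is that of ZGY, and it says exactly that $\rho_n\sqrt{\log p}\to0$. The first is weaker than their requirement that $M\log^7(pn)n^{r-1}=O(1)$ for some $r\in(0,1)$.

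## 3 Theory for the one-step debiased estimator

The ODE of ZGY solves (2.1) on the first machine and collects only scores from the others:
$$\widetilde\beta_{\rm ode}=\widehat\beta_1+\widehat W_1\frac1M\sum_{k=1}^MS_k(\widehat\beta_1).$$
In this section the rate in (A1) is needed only for $k=1$.

**Theorem 3.1.** *Assume (A1)–(A3), with $M$ arbitrary. Then the ODE exists with probability tending to one, and*
$$\|\sqrt N(\widetilde\beta_{\rm ode}-\beta^*)-T_n\|_\infty=O_p(\rho_n).$$

The two estimators share a leading term, so they have the same Gaussian approximation.

**Theorem 3.2.** *Under (A1)–(A4) and (2.2),*
$$\sup_{t\in\mathbb R}\big|\mathbb P(\sqrt N\|\widetilde\beta_{\rm ode}-\beta^*\|_\infty\le t)-\mathbb P(\|Z_n\|_\infty\le t)\big|=o(1).$$

## 4 Conclusions and discussions

The CRR score at $\beta^*$ is pairwise in the errors but linear in the covariates. For this reason, its Gaussian approximation needs no limit theory for U-statistics. The argument uses the independence of $X$ and $\epsilon$, which is part of the model of ZGY. It does not cover errors whose law depends on the covariates.

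## References

Cai, L., Guo, X., Lian, H. and Zhu, L. (2025). Statistical inference for high-dimensional convoluted rank regression. *J. Amer. Statist. Assoc.* arXiv:2405.14652.

Cai, T., Liu, W. and Luo, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *J. Amer. Statist. Assoc.* 106, 594–607.

Chatterjee, S. (2005). A simple invariance theorem. arXiv:math/0508213.

Chen, X. (2018). Gaussian and bootstrap approximations for high-dimensional U-statistics and their applications. *Ann. Statist.* 46, 642–678.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.* 41, 2786–2819.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2017a). Central limit theorems and bootstrap in high dimensions. *Ann. Probab.* 45, 2309–2352.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2017b). Detailed proof of Nazarov's inequality. arXiv:1711.10696.

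Deng, H. and Zhang, C.-H. (2020). Beyond Gaussian approximation: bootstrap for maxima of sums of independent random vectors. *Ann. Statist.* 48, 3643–3671.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 13–30.

*Intrinsic geometry for Gaussian anti-concentration, bootstrap and approximations* (2026). Preprint, arXiv:2612.24214.

Jaeckel, L. A. (1972). Estimating regression coefficients by minimizing the dispersion of the residuals. *Ann. Math. Statist.* 43, 1449–1458.

Li, C., Zhao, T. and Yuan, X. (2026). Distributed convolutional rank regression over decentralized networks. arXiv:2607.23639.

Lv, J. (2026). Distributed empirical likelihood inference for convoluted rank regression. arXiv:2612.26090.

Nazarov, F. (2003). On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Lecture Notes in Math.* 1807, 169–187.

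Ren, Y.-F. and Liang, H.-Y. (2001). On the best constant in Marcinkiewicz–Zygmund inequality. *Statist. Probab. Lett.* 53, 227–233.

Sun, Q. (2019). Gaussian approximations for maxima of random vectors under $(2+\iota)$-th moments. arXiv:1905.11014.

van de Geer, S., Bühlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *Ann. Statist.* 42, 1166–1202.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer.

Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge University Press.

Wang, L., Peng, B., Bradic, J., Li, R. and Wu, Y. (2020). A tuning-free robust and efficient approach to high-dimensional regression. *J. Amer. Statist. Assoc.* 115, 1700–1714.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *J. R. Stat. Soc. B* 76, 217–242.

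Zhang, W., Zhu, L. and Yang, S. (2026). Distributed convoluted rank regression for non-shareable data under non-additive losses. arXiv:2602.04594.

Zhang, X., Guo, X. and Yang, B. Distributed inference for high-dimensional convoluted rank regression. Manuscript with supplementary material.

Zhou, L., Wang, B. and Zou, H. (2024). Sparse convoluted rank regression in high dimensions. *J. Amer. Statist. Assoc.* 119, 1500–1512.

# Supplementary Material

## A Technical proofs

We quote only the following standard inequalities, in which $m\ge2$ and $C$ is absolute.

- **(F1)** We have $\|\xi\|_{L^m}\le C\sqrt m\,\|\xi\|_{\psi_2}$ and $\|\max_{l\le p}|\xi_l|\|_{\psi_2}\le C\sqrt{\log p}\,\max_l\|\xi_l\|_{\psi_2}$. For independent centered variables, $\|\sum_i\xi_i\|_{\psi_2}^2\le C\sum_i\|\xi_i\|_{\psi_2}^2$. See Vershynin (2018, Chapter 2) and van der Vaart and Wellner (1996, Lemma 2.2.2).
- **(F2)** For i.i.d. centered variables, $\|d^{-1}\sum_{i\le d}\xi_i\|_{L^m}\le C\sqrt{m/d}\,\|\xi_1\|_{L^m}$. This is the Marcinkiewicz–Zygmund inequality; see Ren and Liang (2001).

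Since $\psi(u)=2\int_0^uK_h$, the function $\psi$ is odd, $|\psi|\le1$, and $\psi'$ is bounded and Lipschitz. By (A3), $\|\Omega\|_\infty\le\Lambda:=C_\omega^{1/q}$. When we distinguish cases that depend on $n$, each is treated along its own subsequence.

The oddness of $\psi$ gives the basic identity
$$S_k(\beta^*)=\frac2n\sum_{i=1}^nR_{ki}X_i^{(k)},\qquad R_{ki}=\frac1{n-1}\sum_{j\ne i}\psi(\epsilon_i^{(k)}-\epsilon_j^{(k)})\in[-1,1].\tag{A.1}$$
Given the errors, the weights $R_{ki}$ are constants, and the covariates remain i.i.d. Hence (F1) yields
$$\mathbb E\|S_k(\beta^*)\|_\infty\le C\sqrt{\log p/n}.\tag{A.2}$$

### Proof of Theorem 2.1

*Step 1: an exact expansion.* Put $\delta_k=\widehat\beta_k-\beta^*$, $\Delta=\max_k\|\delta_k\|_1$ and $\bar H_k=\int_0^1H_k(\beta^*+t\delta_k)\,dt$. Then $S_k(\widehat\beta_k)=S_k(\beta^*)-\bar H_k\delta_k$, so
$$\widetilde\beta_{\rm ade}-\beta^*-\frac{T_n}{\sqrt N}=\frac1M\sum_{k=1}^M\big\{(I-\widehat W_k\bar H_k)\delta_k+(\widehat W_k-\Omega)S_k(\beta^*)\big\}.\tag{A.3}$$
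Note that $\rho_n\asymp\sqrt{M\log p}\,(s\gamma_n+\gamma_n^{1-q})$. By (A1), (A.2) and Markov's inequality, it suffices to show that the $\widehat W_k$ exist with probability tending to one and satisfy
$$\frac1M\sum_k\|I-\widehat W_k\bar H_k\|_{\max}=O_p(\gamma_n),\qquad\max_k\|\widehat W_k-\Omega\|_\infty=O_p(\gamma_n^{1-q}).\tag{A.4}$$
If $\gamma_n\ge1$, then $\widehat W_k=0$ and (A.4) is immediate. We may therefore assume $\gamma_n<1$, which gives $\log^2p\le C\sqrt n$.

*Step 2: the Hessian.* Let $A_k=\|H_k(\beta^*)-J\|_{\max}$ and $B_k=\max_l\mathbb U_k|D_{ij,l}|^3$, where $l$ indexes coordinates. Hölder's inequality gives $\mathbb U_k|D_{ij,l}D_{ij,l'}D_{ij,l''}|\le B_k$. Since $\psi'$ is Lipschitz,
$$\|H_k(\beta)-J\|_{\max}\le E_k:=A_k+CB_k\Delta\qquad\text{whenever }\|\beta-\beta^*\|_1\le\Delta.\tag{A.5}$$

A pair average $\mathbb U_k[u_{ij}]$ is the average, over all permutations of the sample, of means of $\lfloor n/2\rfloor$ i.i.d. terms formed from disjoint pairs (Hoeffding, 1963). So (F2) and the triangle inequality give
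$$\|\mathbb U_k[u_{ij}]-\mathbb Eu_{12}\|_{L^m}\le C\sqrt{m/n}\,\|u_{12}\|_{L^m}.$$
By (F1), the summands in $A_k$ and $B_k$ have $L^m$ norms at most $Cm$ and $Cm^{3/2}$, respectively, and bounded means. Taking a maximum of $d$ variables costs at most a factor $d^{1/m}$ in $L^m$. Thus, for $m\ge\log(4p)$,
$$\|A_k\|_{L^m}\le Cm^{3/2}/\sqrt n,\qquad\|B_k\|_{L^m}\le C(1+m^2/\sqrt n).$$
Use $m=\log(4p)$ for the average over machines and $m=\log(4pM)$ for the maximum. In both cases $m^2\le C\sqrt n$, and we obtain
$$\frac1M\sum_kE_k=O_p(\gamma_n),\qquad E:=\max_kE_k=O_p\big(s\log^{3/2}(pn)/\sqrt n\big).\tag{A.6}$$

*Step 3: the inverse Hessian.* Write $H=H_k(\widehat\beta_k)$ and $\widehat W=\widehat W_k$. The events used in this step do not depend on $k$. The identity $\widehat W-\Omega=\{(\widehat WH-I)+\widehat W(J-H)\}\Omega$ and the symmetry of $\Omega$ give
$$\|\widehat W-\Omega\|_{\max}\le\Lambda(\gamma_n+\|\widehat W\|_\infty E).\tag{A.7}$$

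Suppose first that $p\ge n^{q/8}$. Then $E=o_p(\gamma_n)$ by (A.6). On the event $\Lambda E\le\gamma_n$, the matrix $\Omega$ is feasible in (2.1). Corresponding rows $w$ of $\widehat W$ and $\omega$ of $\Omega$ therefore satisfy $\|w\|_1\le\|\omega\|_1$, and (A.7) gives $\|w-\omega\|_\infty\le2\Lambda\gamma_n$. Summing the inequality $|x-y|\le|x|-|y|+2\min(|y|,|x-y|)$ over coordinates, we get
$$\|w-\omega\|_1\le2\sum_l\min(|\omega_l|,2\Lambda\gamma_n)\le2C_\omega(2\Lambda\gamma_n)^{1-q}.$$

Suppose next that $p<n^{q/8}$. Since $s\le p$, we have $p(\gamma_n+E)=O_p(n^{q/4-1/2}\log^2n)=o_p(\gamma_n^{1-q})$. On the event $\Lambda pE\le1/2$, we have $\|\Omega H-I\|_\infty\le1/2$, so $H$ is invertible and $\|H^{-1}\|_\infty\le2\Lambda$. As $H^{-1}$ is feasible, $\|\widehat W\|_\infty\le2\Lambda$. Now (A.7) gives $\|\widehat W-\Omega\|_\infty\le Cp(\gamma_n+E)$.

This proves existence and the second bound in (A.4). In particular, $\max_k\|\widehat W_k\|_\infty=O_p(1)$. Finally, (2.1) and (A.5) give
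$$\|I-\widehat W_k\bar H_k\|_{\max}\le\gamma_n+2\|\widehat W_k\|_\infty E_k,\tag{A.8}$$
and the first bound in (A.4) follows from (A.6). $\square$

### Proof of Theorem 2.2

By (2.2), $M=o(n)$ and $\log^2p=o(n)$. Thus Theorem 2.1 applies, and $V_n=\sqrt N(\widetilde\beta_{\rm ade}-\beta^*)$ satisfies
$$\|V_n-T_n\|_\infty=o_p(1/\sqrt{\log p}).\tag{A.9}$$
Take $Z_n$ independent of the data.

*Step 1: the conditional covariance.* By (A3), $\mathbb E\mu'(\epsilon)=\kappa>0$. It follows that $v>0$. Otherwise $\mu$, and hence $\mu'$, would vanish on the open set where the error density is positive.

By (A.1),
$$T_n=\sum_{k,i}y_{ki},\qquad y_{ki}=2N^{-1/2}R_{ki}\,\Omega X_i^{(k)}.$$
Given the errors, these $N$ vectors are independent and centered. Their sum has covariance $(\widehat v/v)^2\Sigma_z$, where $\widehat v=(N^{-1}\sum_{k,i}R_{ki}^2)^{1/2}$.

Given $\epsilon_i^{(k)}$ alone, $R_{ki}$ is a mean of $n-1$ i.i.d. variables in $[-1,1]$ with expectation $\mu(\epsilon_i^{(k)})$. Comparing $\widehat v^2$ with $N^{-1}\sum_{k,i}\mu^2(\epsilon_i^{(k)})$ therefore gives
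$$\|\widehat v^2-v^2\|_{L^2}\le2(n-1)^{-1/2}+N^{-1/2}.\tag{A.10}$$

*Step 2: the density of $\|Z_n\|_\infty$.* Let $\varphi$ be the density of $Z_n$. The density of $\|Z_n\|_\infty$ at $t>0$ is the integral of $\varphi$ over the $2p$ faces of $[-t,t]^p$. At a point of the face $\pm x_l=t$, the value of $\varphi$ is at most the integral of $|\partial_l\varphi|$ along the outward normal ray. These rays sweep out the sets $\{\pm x_l>t,\ |x_j|<t\text{ for all }j\ne l\}$, which are disjoint. Hence the density is at most
$$\int\|\nabla\varphi\|_\infty=\mathbb E\|\Sigma_z^{-1}Z_n\|_\infty\le C\sqrt{\log p}.\tag{A.11}$$
The last step uses (F1), since $\Sigma_z^{-1}Z_n$ has covariance $(\kappa/v)^2\Sigma$.

*Step 3: a smooth indicator.* Fix $\alpha\in(0,1)$, and put $\eta=\alpha/\sqrt{\log p}$ and $\theta=\log(2p)/\eta$. Fix a smooth $g:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Define
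$$F(x)=\frac1\theta\log\sum_{l=1}^p2\cosh(\theta x_l),\qquad f_t(x)=g\Big(\frac{F(x)-t}\eta\Big),\qquad\pi_l(x)=\frac{\cosh(\theta x_l)}{\sum_j\cosh(\theta x_j)}.$$
The function $F$ is $1$-Lipschitz in $\|\cdot\|_\infty$, and $\|x\|_\infty\le F(x)\le\|x\|_\infty+\eta$. So $f_t$ is $(C/\eta)$-Lipschitz, and
$$\mathbf 1\{\|x\|_\infty\le t\}\le f_t(x)\le\mathbf 1\{\|x\|_\infty\le t+2\eta\}.\tag{A.12}$$

The first three derivatives of $u\mapsto F(x+uy)$ are $\mathbb E\zeta$, $\theta\operatorname{Var}\zeta$ and $\theta^2\mathbb E(\zeta-\mathbb E\zeta)^3$. Here $\zeta$ takes the values $\pm y_l$ with probabilities proportional to $e^{\pm\theta(x_l+uy_l)}$. Since $1/\eta\le\theta$, the chain rule and Hölder's inequality give, for $0\le u\le1$,
$$\Big|\frac{d^3}{du^3}f_t(x+uy)\Big|\le\frac{C\theta^2}\eta\sum_l\pi_l(x+uy)|y_l|^3\le\frac{C\theta^2}\eta\sum_l\pi_l(x)\,e^{2\theta\|y\|_\infty}|y_l|^3.\tag{A.13}$$

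*Step 4: replacement.* Condition on the errors. In $T_n$, replace the covariates one at a time by independent $\mathcal N(0,\Sigma)$ vectors. By Step 1, the final sum has the law of $(\widehat v/v)Z_n$.

At a given replacement, let $x$ be the sum of the other $N-1$ terms, and let $y$ be the old or the new summand. In both cases $y$ is independent of $x$, and $\|y_l\|_{\psi_2}\le C/\sqrt N$. By (F1), $\theta\|y\|_\infty$ has $\psi_2$ norm at most $C\log^2(p)/(\alpha\sqrt N)$, which tends to zero. For large $n$, the Cauchy–Schwarz inequality thus gives
$$\mathbb E\big[e^{2\theta\|y\|_\infty}|y_l|^3\big]\le CN^{-3/2}.$$

Expand $f_t(x+y)$ to second order about $x$. The Taylor polynomial has the same expectation for both choices of $y$, because their means and covariances agree. By (A.13), independence and $\sum_l\pi_l(x)=1$, each remainder has absolute expectation at most $C\theta^2\eta^{-1}N^{-3/2}$. This bound is uniform in $t$ and in the errors. Summing over the $N$ replacements and averaging over the errors, we obtain
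$$\sup_t\big|\mathbb Ef_t(T_n)-\mathbb Ef_t\big((\widehat v/v)Z_n\big)\big|\le\frac{C\theta^2}{\eta\sqrt N}\le\frac C{\alpha^3}\sqrt{\frac{\log^7p}N}\to0.$$

*Step 5: conclusion.* By (A.9), $\|V_n-T_n\|_\infty=o_p(\eta)$. By (A.10) and (F1), $\|(\widehat v/v-1)Z_n\|_\infty=O_p(\sqrt{\log p/n})=o_p(\eta)$. The functions $f_t$ are bounded by $1$ and $(C/\eta)$-Lipschitz, so Step 4 gives $\sup_t|\mathbb Ef_t(V_n)-\mathbb Ef_t(Z_n)|\to0$. Then (A.12) and (A.11) yield
$$\sup_t\big|\mathbb P(\|V_n\|_\infty\le t)-\mathbb P(\|Z_n\|_\infty\le t)\big|\le\sup_t\mathbb P(t<\|Z_n\|_\infty\le t+2\eta)+o(1)\le C\alpha+o(1).$$
Let $n\to\infty$ and then $\alpha\to0$. $\square$

### Proof of Theorem 3.1

Identity (A.3) holds for the ODE with every $(\delta_k,\widehat W_k)$ replaced by $(\delta_1,\widehat W_1)$, including in the definition of $\bar H_k$. Take $\Delta=\|\delta_1\|_1$, and assume $\gamma_n<1$ as before. Inequality (A.5) and the first bound in (A.6) need no condition on $M$.

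Steps 2 and 3 of the proof of Theorem 2.1, applied to the first machine alone, give the existence of $\widehat W_1$, together with $E_1=O_p(\gamma_n)$ and $\|\widehat W_1-\Omega\|_\infty=O_p(\gamma_n^{1-q})$. In place of (A.8) we have
$$\|I-\widehat W_1\bar H_k\|_{\max}\le\gamma_n+\|\widehat W_1\|_\infty(E_1+E_k).$$
Thus (A.4) holds with $\widehat W_1$ in place of $\widehat W_k$, and the theorem follows. $\square$

### Proof of Theorem 3.2

The proof of Theorem 2.2 uses the estimator only through (A.9). Theorem 3.1 supplies (A.9) for the ODE. $\square$

## B Additional remarks

The two examples below explain the hypotheses and are not used in the proofs. In both, the kernel and the errors are Gaussian.

### B.1 Ties in the program (2.1)

Take $M=s=1$, $p=n$, a Gaussian design with $\Omega=\operatorname{diag}(3,1,\dots,1)$, and any initial estimator satisfying (A1). Let $e_2$ be the second unit vector. Replace the second row of $\widehat W_1$ by
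$$w=e_2+p^{-1}\operatorname{sign}(S_1(\beta^*)).$$
Then $\|w\|_1\le2$ and $\|H_1(\widehat\beta_1)w-e_2\|_\infty\le p^{-1}+2E_1=o_p(\gamma_n)$. The first row has $\ell_1$ norm $3+o_p(1)$. With probability tending to one, the altered matrix therefore also minimizes $\|W\|_\infty$ in (2.1).

By (A.3), the second coordinate of the remainder in Theorem 2.1 becomes $\sqrt n\,\|S_1(\beta^*)\|_1/p+o_p(1)$. Given the errors, $\sqrt n\,S_1(\beta^*)$ has law $\mathcal N(0,4\widehat v^2\Sigma)$. So this coordinate converges in probability to a positive constant, although $\rho_n\to0$. The representation thus fails if arbitrary minimizers are allowed.

### B.2 The number of machines

Take $p=2$, independent Rademacher covariates, $\beta^*=(n^{-1/2},0)^\top$, and the Lasso penalty with $\lambda>2$. Since $\|S_k(0)\|_\infty\le2$, every $\widehat\beta_k$ equals $0$, and (A1)–(A4) hold.

On a given machine, the first covariate is constant with probability $2^{1-n}$. In that case the first column of $H_k$ vanishes, and (2.1) is infeasible once $\gamma_n<1$. If $M=4^n$, this happens on some machine with probability tending to one, and the ADE is then undefined. Theorem 2.1 therefore needs some restriction on $M$.
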